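# On the Complexity of Comparing Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the credal semantics a probabilistic logic program denotes a set of probability distributions. We ask when a distribution is a model of a program, when one program entails another, and when two programs are equivalent. The three questions fall into very different complexity classes. For propositional programs, equivalence is $\mathsf{C_=P^{NP}}$-complete, model checking is $\mathsf{PSPACE}$-complete, and entailment is $\mathsf{coNEXP}$-complete. When the two programs jointly have bounded treewidth, equivalence becomes polynomial and the other two problems stay as hard as before. Thus mutual entailment is tractable on a class of programs where one-way entailment provably is not. Only exact equivalence is tractable: at bounded treewidth it is $\mathsf{coNEXP}$-complete to tell whether two programs agree within $\varepsilon$ on every event or disagree by $1-\varepsilon$ on some event. We also show that inequivalent programs with $n$ probabilistic facts always disagree on an event with at most $n+1$ outcomes, and that this bound is tight.

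## 1 Introduction

The credal semantics (Lukasiewicz, 2007) gives meaning to normal logic programs with independent probabilistic facts. Each choice of facts has a probability, and this probability may be divided in any way among the resulting stable models. Cozman and Mauá (2017) proved that the distributions so obtained are those that dominate an infinitely monotone capacity. They also located inference in the counting hierarchy, for propositional programs and for programs of bounded arity. Later complexity studies cover further constructs and explanation tasks (Mauá & Cozman, 2020; Azzolini et al., 2026). All these studies concern a single program.

A program with a set of models is also a specification, and specifications can be compared. For instance, take the program $\Pi_1$,

```
0.5::f.
tea :- f, not coffee, not skip.
coffee :- f, not tea, not skip.
skip :- not tea, not coffee.
```

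and the program $\Pi_2$,

```
0.5::f.
tea :- f, not skip.
coffee :- not f, not skip.
skip :- not tea, not coffee.
```

Suppose only the drinks are observed. Both programs forbid having both drinks. The first says that $\mathbb P(\mathsf{tea})+\mathbb P(\mathsf{coffee})\le 1/2$, and the second says that each probability is at most $1/2$. So $\Pi_1$ *entails* $\Pi_2$: every probability bound derived from $\Pi_2$ remains valid for $\Pi_1$.

We determine the complexity of entailment, of equivalence, and of checking whether the distribution of a stratified program is a model of another program. To our knowledge these problems have not been studied before.

The usual way to prove equivalence is to prove two entailments. Here that turns out to be the wrong way. An infinitely monotone capacity is the law of a random set, and equality of two laws can be tested by counting. An inequality between two capacities, in contrast, can encode a cut problem on an exponentially large graph. This happens even with a single negative loop and bounded treewidth, where inference is polynomial.

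Section 2 collects background. Section 3 defines the problems and discusses related work, and Section 4 proves two structural results. Sections 5, 6 and 7 deal respectively with equivalence, model checking and entailment. Section 8 summarizes the results.

## 2 Background

### 2.1 Probabilistic logic programs and the credal semantics

A *probabilistic logic program* (PLP) $\Pi$ consists of a function-free normal logic program and of probabilistic facts $\alpha::A$ with rational $\alpha$. A *total choice* $\theta$ keeps each ground probabilistic fact independently with its probability. The PLP is *consistent* if every total choice has a stable model. We assume throughout that input programs are consistent.

Fix a finite set $V$ of *visible* ground atoms; all other atoms are *hidden*. A *world* is a truth assignment to $V$, and an *event* is a set of worlds. The *focal set* $\Gamma(\theta)$ consists of the restrictions to $V$ of the stable models for $\theta$. The credal set $\mathbb K(\Pi)$ consists of all distributions $\sum_\theta \mathbb P(\theta)\mu_\theta$, where $\mu_\theta$ is a distribution on $\Gamma(\theta)$. The lower and upper probabilities of an event are

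$$\underline{\mathbb P}(A)=\mathbb P(\Gamma\subseteq A),\qquad \overline{\mathbb P}(A)=\mathbb P(\Gamma\cap A\ne\emptyset)=1-\underline{\mathbb P}(A^c).$$

We have (Artstein, 1983; Cozman & Mauá, 2017, Section 5)

$$\mathbb K(\Pi)=\{\mu:\mu(A)\ge\underline{\mathbb P}(A)\text{ for all }A\},\qquad \underline{\mathbb P}(A)=\min_{\mu\in\mathbb K(\Pi)}\mu(A).\tag{1}$$

By Möbius inversion, $\underline{\mathbb P}$ and the law of the random set $\Gamma$ determine each other.

A *selector* on atoms $\mathsf{sel}_1,\dots,\mathsf{sel}_k$ has one rule for each $i$, with head $\mathsf{sel}_i$ and with subgoals $\mathbf{not}\ \mathsf{sel}_j$ for all $j\ne i$. It makes exactly one of its atoms true, in each of the $k$ possible ways. A *loop* is a selector on two atoms. All programs we build are acyclic apart from selectors, so they are consistent.

### 2.2 Complexity theory

For an oracle class $\mathsf O$, the class $\mathsf{GapP^O}$ consists of differences of $\#\mathsf{P^O}$ functions. It is closed under subtraction, products, and sums over all strings of a polynomial length (Fenner, Fortnow & Kurtz, 1994). A language is in $\mathsf{C_=P^O}$ if it is the zero set of a $\mathsf{GapP^O}$ function. Reductions are many-one and run in polynomial time.

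Brave reasoning is in $\mathsf{NP}$ for propositional normal programs and in $\Sigma_2^P$ for bounded arity (Eiter, Faber, Fink & Woltran, 2007). "Bounded arity" refers to any fixed bound of at least three.

We use the following result of Courcelle, Makowsky and Rotics (2001). Fix a monadic second-order (MSO) formula $\varphi(X_1,\dots,X_k)$ and a bound on treewidth. Given a structure within that bound and rational weights $w_i(a)$, one can compute in polynomial time

$$\sum_{(X_1,\dots,X_k)\models\varphi}\ \prod_{i}\prod_{a\in X_i}w_i(a).\tag{2}$$

## 3 Comparisons between probabilistic logic programs

We study three decision problems.

**Input:** PLPs $\Pi_1$ and $\Pi_2$, and a set $V$ of visible atoms.

**Output (equivalence):** Whether $\mathbb K(\Pi_1)=\mathbb K(\Pi_2)$.

**Output (entailment):** Whether $\mathbb K(\Pi_1)\subseteq\mathbb K(\Pi_2)$.

**Output (model checking):** For stratified $\Pi_1$, whether the unique distribution of $\Pi_1$ belongs to $\mathbb K(\Pi_2)$.

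By (1), entailment means that $\underline{\mathbb P}_1\ge\underline{\mathbb P}_2$ on all events. Equivalence means that $\Gamma_1$ and $\Gamma_2$ have the same law. The *distance* between the programs is

$$\mathrm{dist}(\Pi_1,\Pi_2)=\max_A|\underline{\mathbb P}_1(A)-\underline{\mathbb P}_2(A)|.$$

Given two propositional programs, rename their hidden atoms apart, and join two atoms by an edge when they occur in a common rule. The *width* of the pair is the treewidth of this graph.

**Example 1.** Return to the programs of Section 1, and call the three possible worlds $\mathit{none}$, $\mathit{tea}$ and $\mathit{coffee}$. The focal sets of $\Pi_1$ are $\{\mathit{none},\mathit{tea},\mathit{coffee}\}$ and $\{\mathit{none}\}$. Those of $\Pi_2$ are $\{\mathit{none},\mathit{tea}\}$ and $\{\mathit{none},\mathit{coffee}\}$. The first focal set of $\Pi_1$ lies in no focal set of $\Pi_2$, although $\Pi_1$ entails $\Pi_2$. So entailment cannot be established by pairing up total choices. □

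In the theory of belief functions, entailment is known as weak inclusion, and the phenomenon in Example 1 is classical (Dubois & Prade, 1986). Equivalence of non-probabilistic programs has a large literature (see Eiter, Fink & Woltran, 2007). Without probabilistic facts, our three problems all lie in $\Pi_2^P$ for propositional programs.

The closest complexity results concern other models. Equivalence of probabilistic automata is polynomial (Tzeng, 1992). Fijalkow, Kiefer and Shirmohammadi (2015) study refinement of Markov decision processes, where nondeterminism is resolved step by step along unbounded runs. Emerson (2026) proves that compatibility of succinctly encoded conditional distributions is $\mathsf{PSPACE}$-complete. Feigenbaum et al. (1999) and Sawitzki (2006) prove hardness of exact problems on graphs given by ordered decision diagrams. We borrow from this last line of work the use of automata to describe machine configurations.

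## 4 The structure of focal sets

There are doubly exponentially many events, but very small ones suffice to refute equivalence.

**Theorem 2.** *Suppose $\Pi_1$ and $\Pi_2$ each have at most $n\ge1$ ground probabilistic facts and are not equivalent. Then $\overline{\mathbb P}_1(A)\ne\overline{\mathbb P}_2(A)$ for some event $A$ with at most $n+1$ worlds. The bound is tight.*

*Proof.* We use a halving argument familiar from identity testing for sparse polynomials (cf. Agrawal, Saha & Saxena, 2013). Let $\mathcal F$ be the family of sets $S$ with $\mathbb P(\Gamma_1=S)\ne\mathbb P(\Gamma_2=S)$. Then $1\le|\mathcal F|\le2^{n+1}$.

While two or more sets remain, pick a world that belongs to some but not all of them. It splits the remaining sets into two nonempty groups; keep the smaller group. After picking a set $Y$ of at most $n+1$ worlds, we are left with one set $S$. No other member of $\mathcal F$ has the same intersection with $Y$. Hence

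$$\mathbb P(\Gamma_1\cap Y=S\cap Y)\ne\mathbb P(\Gamma_2\cap Y=S\cap Y).$$

By Möbius inversion, the law of $\Gamma\cap Y$ is determined by the numbers $\mathbb P(\Gamma\cap A=\emptyset)=1-\overline{\mathbb P}(A)$ for $A\subseteq Y$. So the programs differ on one of these events.

For tightness, take $0.5::\mathsf a_i$ for $i\le n$. Define $\mathsf a_{n+1}$ as their parity in $\Pi_1$ and as the opposite parity in $\Pi_2$. Add a selector on $\mathsf{sel}_0,\dots,\mathsf{sel}_{n+1}$ and rules $\mathsf v_i\mathrel{:-}\mathsf{sel}_i,\mathsf a_i$ for $1\le i\le n+1$. The atoms $\mathsf v_i$ are visible. The focal set consists of the all-false world and of one further world for each true $\mathsf a_i$, so the programs are not equivalent. The upper probability of an event with at most $n$ worlds depends on at most $n$ of the $\mathsf a_i$. In both programs these are independent fair bits. ∎

Our lower bounds at bounded width all use one kind of program. A *source* of size $w$ and length $N$ is a Markov chain $\sigma_0,\dots,\sigma_N$ on at most $w$ states, together with maps $f,g$ from states to $\{0,1\}^d$, where $d\le w$. The initial state is fixed, and the transition probabilities are rational and may depend on time. The source outputs the pair of words

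$$u=f(\sigma_1)\cdots f(\sigma_N),\qquad v=g(\sigma_1)\cdots g(\sigma_N).$$

A mixture of a bounded number of sources of bounded size, with common $d$ and $N$, again has bounded size.

**Lemma 3.**

*(a) A source can be turned in polynomial time into a propositional PLP, acyclic apart from one loop, whose focal set has the law of $\{u,v\}$. Two such programs with the same $d$ and $N$ form a pair of width $O(w^2)$.*

*(b) Fix a deterministic finite automaton that reads four words $(h,e,u,v)$ of equal length in parallel, where the letters of $u$ and $v$ are in $\{0,1\}^d$. Given a word $h$ that occurs in some accepted tuple, one can build in polynomial time a source of bounded size that outputs the components $(u,v)$ of a uniformly random accepted tuple with first component $h$.*

*Proof.* (a) Order the states, and let $p_t$ be the transition matrix at time $t$. Introduce a probabilistic fact $\mathsf{go}_{t,\sigma,\sigma'}$ with probability $p_t(\sigma,\sigma')/\sum_{\sigma''\ge\sigma'}p_t(\sigma,\sigma'')$, or $1$ if the denominator vanishes. Add the fact $\mathsf{at}_{0,\sigma_0}$ and the rules

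$$\mathsf{at}_{t,\sigma'}\mathrel{:-}\mathsf{at}_{t-1,\sigma},\ \mathsf{go}_{t,\sigma,\sigma'},\ \mathbf{not}\ \mathsf{go}_{t,\sigma,\sigma''}\ \ (\text{for all }\sigma''<\sigma').$$

These simulate the chain. Add a loop on $\mathsf{left}$ and $\mathsf{right}$. The visible atoms are $\mathsf{out}_{t,k}$ for $1\le t\le N$ and $1\le k\le d$, with rules

$$\mathsf{out}_{t,k}\mathrel{:-}\mathsf{at}_{t,\sigma},\mathsf{left}\quad\text{if }f(\sigma)_k=1,\qquad \mathsf{out}_{t,k}\mathrel{:-}\mathsf{at}_{t,\sigma},\mathsf{right}\quad\text{if }g(\sigma)_k=1.$$

The two stable models display $u$ and $v$. For a pair of programs, let the $t$-th bag contain all loop atoms and all atoms with time index $t-1$ or $t$. This is a path decomposition of width $O(w^2)$.

(b) A state of the chain records the state of the automaton and the last letter read. Transition probabilities are ratios of numbers of accepting continuations, which dynamic programming computes. ∎

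For upper bounds, let $D$ be the product of the denominators of all ground probabilistic facts in both programs. By mixed-radix notation, each *seed* $i\in[D]$ determines a total choice for each program, and a uniform seed gives these choices their correct distributions. We write $\Gamma_1(i)$ and $\Gamma_2(i)$ for the corresponding focal sets. With bounded arity, $\log D$ is polynomial in the input size.

## 5 The complexity of comparisons: equivalence

**Theorem 4.** *Equivalence is in $\mathsf P$ for pairs of bounded width. It is $\mathsf{C_=P^{NP}}$-complete for propositional PLPs, and $\mathsf{C_=P}^{\Sigma_2^P}$-complete for PLPs of bounded arity.*

*Proof.* Start with bounded width. For $e,f\in\{1,2\}$, let $c_{ef}$ be the probability that independent samples of $\Gamma_e$ and $\Gamma_f$ are equal. Then

$$\sum_S\big(\mathbb P(\Gamma_1=S)-\mathbb P(\Gamma_2=S)\big)^2=c_{11}-2c_{12}+c_{22},$$

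so it suffices to compute the $c_{ef}$.

Form a structure whose elements are the atoms, rules and probabilistic facts of both programs. Its relations record heads, positive and negative subgoals, the atom of each probabilistic fact, visibility, and membership in each program. The atoms of a rule form a clique and hence lie in a common bag, so this structure has bounded treewidth.

Stability is MSO-definable (Gottlob, Pichler & Wei, 2010): a set of atoms is stable if it is closed under its reduct and no proper subset is. Therefore $\Gamma_e(\theta)=\Gamma_f(\theta')$ is MSO-definable too, as it says that each stable model on either side agrees on $V$ with a stable model on the other side. Use four free set variables, for the facts kept and discarded by $\theta$ and by $\theta'$, with weights $\alpha$ and $1-\alpha$. Then (2) is $c_{ef}$.

Now consider membership in the other two cases. Put $k=1$ for propositional programs, $k=2$ for bounded arity, and $\mathsf O=\Sigma_k^P$. For an explicitly listed event $A$, the integer $D\,\overline{\mathbb P}_e(A)$ counts the seeds that satisfy a brave query. It is thus a $\#\mathsf{P^O}$ function. By Theorem 2, the programs are equivalent exactly when

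$$\sum_A\big(D\,\overline{\mathbb P}_1(A)-D\,\overline{\mathbb P}_2(A)\big)^2=0,$$

where $A$ runs over lists of $n+1$ worlds, with repetitions allowed. The sum is a $\mathsf{GapP^O}$ function.

For hardness, take a language defined by $f_1-f_2=0$ with $f_1,f_2\in\#\mathsf{P^O}$. For a suitable polynomial $p$, the function $f_1+(2^p-f_2)$ is in $\#\mathsf{P^O}$, and we must decide whether it equals $2^p$. Every $\#\mathsf{P^O}$ function counts the strings that satisfy a $\Pi_k^P$ predicate (a result of Toda; see Hemaspaandra & Vollmer, 1995). Count the complementary strings and apply the Cook–Levin construction. The problem becomes whether exactly $M$ strings $z\in\{0,1\}^m$ satisfy $\psi(z)$, where

$$\psi(z)=\exists y\,\varphi(z,y)\quad(k=1),\qquad \psi(z)=\exists y\,\neg\exists y'\varphi(z,y,y')\quad(k=2),$$

$\varphi$ is in 3CNF, and we may assume $0\le M\le 2^m$.

Let $\Pi_1$ have a fair probabilistic fact for each $z_i$ and a loop for each $y_i$. Define an atom $\mathsf{ok}$ by acyclic rules, as follows. For $k=1$, it holds when $\varphi$ does. For $k=2$, we use a device of Cozman and Mauá (2017). Each clause gets a predicate $\mathsf c_j$ of arity at most three, whose groundings over $\{0,1\}$ give the value of the clause for each assignment to its $y'$ variables. The rule $\mathsf{cnf}\mathrel{:-}\mathsf c_1(\mathbf Y_1),\dots,\mathsf c_r(\mathbf Y_r)$ then expresses $\exists y'\varphi$, and we add $\mathsf{ok}\mathrel{:-}\mathbf{not}\ \mathsf{cnf}$.

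Finally add a loop on $\mathsf{left},\mathsf{right}$ and the rule $\mathsf v\mathrel{:-}\mathsf{ok},\mathsf{left}$, with $V=\{\mathsf v\}$. The focal set contains both worlds if $\psi(z)$ holds, and only the world where $\mathsf v$ is false otherwise. Let $\Pi_2$ consist of this last loop, this last rule, and $(M/2^m)::\mathsf{ok}$. The two programs are equivalent exactly when the count is $M$. ∎

The MSO argument also computes the lower and upper probabilities of any query, so inference is polynomial at bounded width.

## 6 The complexity of comparisons: model checking

Model checking is a matching problem on an exponentially large graph. Ordinary matching algorithms give only exponential time. The sharp bound comes from the parallel complexity of bipartite matching.

**Theorem 5.** *Model checking is $\mathsf{PSPACE}$-complete for PLPs of bounded arity, for propositional PLPs, and for pairs of some constant width. Hardness holds even when the distribution is uniform and $\Pi_2$ is acyclic apart from one loop. The same classification holds for deciding whether $\mathbb K(\Pi_1)\cap\mathbb K(\Pi_2)\ne\emptyset$.*

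*Proof.* For membership it suffices to treat the intersection problem. Form a bipartite graph on two copies of $[D]$, joining $i$ to $j$ when $\Gamma_1(i)\cap\Gamma_2(j)\ne\emptyset$. We claim that the credal sets intersect exactly when this graph has a perfect matching.

Given a matching, choose a common world for each matched pair. The uniform mixture of the chosen worlds lies in both credal sets. Conversely, suppose

$$\mu=\frac1D\sum_i\mu_{1,i}=\frac1D\sum_j\mu_{2,j},$$

where $\mu_{e,i}$ is a distribution on $\Gamma_e(i)$. The matrix

$$x_{ij}=\sum_{\omega:\mu(\omega)>0}\frac{\mu_{1,i}(\omega)\,\mu_{2,j}(\omega)}{D\,\mu(\omega)}$$

is doubly stochastic and vanishes outside the edges. By Birkhoff's theorem there is a perfect matching.

Fenner, Gurjar and Thierauf (2016, Theorem 3.1) decide bipartite perfect matching by circuits of size $D^{O(\log D)}$ and depth $O(\log^2D)$. Local queries about these circuits are answered in time polylogarithmic in $D$. Depth-first evaluation therefore takes space polynomial in $\log D$. Each input bit can be recomputed in polynomial space by enumerating interpretations. Membership follows.

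For hardness, fix a deterministic one-tape machine that decides a $\mathsf{PSPACE}$-complete language within $N$ cells, with $N$ polynomial. Encode configurations as words in $\Omega=(\{0,1\}^d)^N$. Let $c_0$ be the initial configuration. Assume there is a unique accepting configuration $c_*\ne c_0$. If $c$ encodes a non-halting configuration whose successor fits in $N$ cells, let $\mathrm{next}(c)$ be that successor. Otherwise let $\mathrm{next}(c)=c$.

Draw $c$ uniformly from $\Omega$, and put

$$\Gamma(c)=\{c,\mathrm{next}(c)\}\quad\text{for }c\ne c_*,\qquad \Gamma(c_*)=\{c_0\}.$$

A fixed automaton checks this relation when it reads $c_0$ and $c_*$ in parallel as the side word $h$. Lemma 3 gives a program $\Pi_2$ of constant width with these focal sets. Let $\Pi_1$ consist of one fair probabilistic fact per visible atom.

Suppose the machine accepts. Select $\mathrm{next}(c)$ for each $c\ne c_*$ on its run, select $c_0$ for $c_*$, and select $c$ for every other $c$. This selection is a permutation of $\Omega$, so the uniform distribution is a model of $\Pi_2$.

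Suppose the machine does not accept, and let $A$ be the set of configurations on its run. Then $\Gamma(c)\subseteq A$ for all $c\in A\cup\{c_*\}$, and $c_*\notin A$. So $\underline{\mathbb P}_2(A)\ge(|A|+1)/|\Omega|$, and the uniform distribution violates (1). ∎

In particular, computing the maximum entropy of a distribution in $\mathbb K(\Pi)$ is $\mathsf{PSPACE}$-hard, even to the extent of deciding whether it equals $|V|$ bits.

## 7 The complexity of comparisons: entailment

### 7.1 Exact and approximate comparisons

**Theorem 6.** *Entailment is $\mathsf{coNEXP}$-complete for PLPs of bounded arity, for propositional PLPs, and for pairs of some constant width. At constant width, hardness holds under either of the following restrictions:*

*(a) each program is acyclic apart from one loop;*

*(b) either $\Pi_1$ entails $\Pi_2$, or some event $B$ has $\underline{\mathbb P}_1(B)\le2^{-k}$ and $\underline{\mathbb P}_2(B)\ge1-2^{-k}$. Here the reduction works for any prescribed $k$, in time polynomial in $k$ and in its input.*

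The proof relies on a hardness result for cuts. View a source $G$ as a distribution over edges $(u,v)$. Let $\mathrm{cut}_G(A)$ be the probability that exactly one of $u,v$ lies in $A$.

**Theorem 7.** *For each $\mathcal L\in\mathsf{NEXP}$ there is a polynomial-time algorithm that maps $x$ to a source $G$ of bounded size and to a rational $\delta\ge1/\mathrm{poly}(|x|)$, with $\delta<2/3$, such that*

$$x\in\mathcal L\ \Rightarrow\ \max_A\mathrm{cut}_G(A)=\tfrac23,\qquad x\notin\mathcal L\ \Rightarrow\ \max_A\mathrm{cut}_G(A)\le\tfrac23-\delta.$$

*Moreover, there are two words $s,s'$, each a repetition of a single letter, that $G$ never outputs.*

We prove Theorem 7 in Section 7.2.

*Proof of Theorem 6.* To refute entailment, guess an event and compute its two lower probabilities by enumerating total choices and interpretations. This takes nondeterministic exponential time, which proves membership.

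For (a), we adapt the reduction from maximum cut to sparsest cut of Chuzhoy and Khanna (2009), in the form given by Gupta, Talwar and Witmer (2013, Section 4.1). Take $G,\delta,s,s'$ from Theorem 7, and put $c=2/3-\delta$. Use Lemma 3 to build two programs of constant width with the following focal sets.

- The focal set of $\Pi_1$ is a random edge of $G$ with probability $1/2$. It is $\{s,s'\}$ with probability $(1-c)/2$. It is $\{s\}$ or $\{s'\}$ with probability $c/4$ each.
- The focal set of $\Pi_2$ consists of a uniformly chosen endpoint of a random edge of $G$, and an independent uniform element of $\{s,s'\}$.

Fix an event $A$. Let $a$ be the probability that the random endpoint lies in $A$, and let $\gamma=\mathrm{cut}_G(A)$. Both endpoints of the edge lie in $A$ with probability $a-\gamma/2$, and neither does with probability $1-a-\gamma/2$. There are three cases.

1. If $A$ contains neither $s$ nor $s'$, then $\underline{\mathbb P}_2(A)=0\le\underline{\mathbb P}_1(A)$.
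2. If $A$ contains both, then
$$\underline{\mathbb P}_1(A)-\underline{\mathbb P}_2(A)=\tfrac12(a-\gamma/2)+\tfrac12-a=\tfrac12(1-a-\gamma/2)\ge0.$$
3. If $A$ contains exactly one, then
$$\underline{\mathbb P}_1(A)-\underline{\mathbb P}_2(A)=\tfrac12(a-\gamma/2)+\tfrac c4-\tfrac a2=\tfrac14(c-\gamma).$$

If $x\notin\mathcal L$, then always $\gamma\le c$, so $\Pi_1$ entails $\Pi_2$. If $x\in\mathcal L$, take a maximum cut and adjust it to contain $s$ but not $s'$. This gives an event $A$ with $\underline{\mathbb P}_2(A)-\underline{\mathbb P}_1(A)=\eta$, where $\eta=\delta/4$.

For (b), replace each program by $r=\lceil2k/\eta^2\rceil$ disjoint copies, each with its own visible atoms. The width does not change, and the focal set becomes a product of $r$ independent focal sets.

Entailment is preserved. To see this, replace the factors one at a time. Fix an event $B$ and the values of all factors but one. The product lies in $B$ exactly when the remaining factor lies in a certain event, which is determined by $B$ and the fixed factors. The inequality $\underline{\mathbb P}_1\ge\underline{\mathbb P}_2$ applies to that event.

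If instead $x\in\mathcal L$, take the event $A$ above and put $\lambda=\underline{\mathbb P}_1(A)+\eta/2$. Let $B$ be the set of tuples with at least $\lambda r$ coordinates in $A$. A product of nonempty sets lies in $B$ exactly when at least $\lambda r$ of its factors lie in $A$. By Hoeffding's inequality, the two lower probabilities of $B$ are within $e^{-r\eta^2/2}\le2^{-k}$ of $0$ and of $1$ respectively. ∎

Since $\mathsf{EXP}\subseteq\mathsf{coNEXP}$, the time hierarchy theorem gives an unconditional separation.

**Corollary 8.** *There is a constant $w$ such that, on pairs of width at most $w$, mutual entailment is decidable in polynomial time and entailment is not.*

One might hope that the algorithm for equivalence tolerates small errors. It cannot be made to do so.

**Theorem 9.** *For each $\varepsilon\in(0,1/2)$ there is a constant $w$ such that, on pairs of width at most $w$, distinguishing $\mathrm{dist}\le\varepsilon$ from $\mathrm{dist}\ge1-\varepsilon$ is $\mathsf{coNEXP}$-complete.*

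*Proof.* Membership is again obtained by guessing an event.

For hardness, define the *union* of several programs as follows. Take a disjoint hidden copy of each, add a selector with one atom per copy, and add rules $\mathsf v\mathrel{:-}\mathsf{sel}_i,\mathsf v^{(i)}$ for all visible $\mathsf v$. The focal set is the union of independent focal sets, so lower probabilities multiply.

Put $j=\lceil1/\varepsilon\rceil$ and choose $k$ with $(j+1)2^{-k}\le\varepsilon$. Take $\Pi_1,\Pi_2$ from Theorem 6(b). Compare the union of $j$ copies of $\Pi_2$ with the union of $j$ copies of $\Pi_2$ and one copy of $\Pi_1$. Their lower probabilities on an event $A$ differ by

$$\underline{\mathbb P}_2(A)^j\,\big(1-\underline{\mathbb P}_1(A)\big).$$

If $\Pi_1$ entails $\Pi_2$, this is at most $\max_{t\in[0,1]}t^j(1-t)\le1/(j+1)\le\varepsilon$. Otherwise, on the event $B$ it is at least $(1-2^{-k})^{j+1}\ge1-\varepsilon$.

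Finally, take a tree decomposition for the pair $\Pi_1,\Pi_2$. Add to each bag all copies of its atoms and all new selector atoms. This gives a decomposition for the new pair, of width $O(j)$. ∎

### 7.2 Cuts in graphs generated by sources

It remains to prove Theorem 7. A probabilistic verifier may compute its queries in an arbitrary way, while a source has only bounded memory. We bridge this difference by making the proof itself carry the queries to places where a finite automaton can compare them. Routing is a standard tool in probabilistically checkable proofs (e.g., Polishchuk & Spielman, 1994). The comparison with pivots below follows the sortedness test of Ergün et al. (2000).

*Proof of Theorem 7.* By Babai, Fortnow and Lund (1991), $\mathcal L$ has a polynomial-time verifier that uses $n$ random bits and makes $q$ queries to an oracle $\pi:\{0,1\}^m\to\{0,1\}$. If $x\in\mathcal L$, some oracle is always accepted. If $x\notin\mathcal L$, every oracle is accepted with probability at most $1/2$. The parameters $n,q,m$ are polynomial in $|x|$. We may take $q$ to be a power of two.

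*Step 1: local tests.* A *packet* is a pair $(a,b)\in\{0,1\}^m\times\{0,1\}$, read as the claim $\pi(a)=b$. Write $(a,b)\preceq(a',b')$ if $a<a'$ or the packets are equal. This is a partial order. Comparable packets never make conflicting claims.

Take one *processor* for each $p\in\{0,1\}^n$, with a register $R(p)$ of $K$ bits. An initial segment of the register is read as $2n+1$ lists $R_0(p),\dots,R_{2n}(p)$, each with $q$ packets. The remaining bits are padding. Let $\mathrm{flip}_i(p)$ be $p$ with bit $i$ flipped, and let

$$\mathrm{piv}_i(p)=p_1\cdots p_{i-1}\,1\,0\cdots0.$$

Put $(i_1,\dots,i_{2n})=(1,\dots,n,n,\dots,1)$. Processor $p$ *passes* if all the following hold.

- **(T1)** $R_0(p)$ lists the queries and answers of an accepting run with random string $p$.
- **(T2)** For each $h\ge1$, with $p'=\mathrm{flip}_{i_h}(p)$, the lists $R_h(p),R_h(p')$ together contain the same multiset of packets as $R_{h-1}(p),R_{h-1}(p')$.
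- **(T3)** $R_{2n}(p)$ is nondecreasing for $\preceq$. Moreover, for each $i$, let $\rho$ be the first packet of $R_{2n}(\mathrm{piv}_i(p))$. Every packet of $R_{2n}(p)$ is $\preceq\rho$ if $p_i=0$, and is $\succeq\rho$ if $p_i=1$.

Suppose $x\in\mathcal L$. Fill the lists $R_0$ using an oracle that is always accepted. Sort all $q2^n$ packets by address, and distribute them in order among the lists $R_{2n}$. Then (T1) and (T3) hold.

Every permutation of $\{0,1\}^M$ is a composition of $2M-1$ permutations that change only coordinate $1,2,\dots,M,\dots,2,1$ respectively (Beneš, 1965). Apply this with $M=n+\log q$, where the last $\log q$ coordinates give the position within a list. The permutations of these last coordinates only reorder lists, and can be absorbed into step $n$. We obtain intermediate lists that satisfy (T2). So all processors pass.

Suppose $x\notin\mathcal L$. Take any register contents, and let $\beta$ be the fraction of processors that fail. Consider passing processors $p<p'$ that first differ at bit $i$. They have the same $i$-th pivot, so by (T3) each final packet of $p$ is $\preceq$ each final packet of $p'$. Thus all final packets of passing processors are pairwise comparable. They therefore agree with a single oracle $\pi$.

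For each $h$ and each pair $\{p,\mathrm{flip}_{i_h}(p)\}$, choose a bijection between its $2q$ list positions at levels $h-1$ and $h$. If either processor passes, choose one that preserves packets, as (T2) allows. These bijections partition all positions into $q2^n$ routes from level $0$ to level $2n$. At most $(2n+1)q\beta2^n$ routes meet a failing processor. Every other route carries one packet throughout, and that packet agrees with $\pi$.

If no route starting at $p$ meets a failing processor, then (T1) shows that the verifier accepts $\pi$ on random string $p$. Hence $1-(2n+1)q\beta\le1/2$, that is,

$$\beta\ge\frac1{2q(2n+1)}.\tag{3}$$

*Step 2: constraints of constant size.* Write the input of the test at $p$ on a tape whose cells are indexed by $(i,j)\in[n]\times[K]$ in lexicographic order. Cell $(i,j)$ contains

$$x_j\ (\text{or a blank}),\quad p_i,\quad R(p)_j,\quad R(\mathrm{flip}_i(p))_j,\quad R(\mathrm{piv}_i(p))_j,$$

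and flags that tell whether $i$ and $j$ take their first or last values.

Choose $K\ge|x|$ to be a large enough polynomial. Then a fixed deterministic machine with extra tracks performs the test within these cells, in fewer than $T$ steps, where $T$ is polynomial. We may assume that it ends on the first cell and then stays unchanged.

For each $(p,\tau,i,j)$ with $\tau\in[T]$, introduce a fixed number of Boolean variables. They encode the contents of cell $(i,j)$ at time $\tau$, including the state if the head is there. Introduce also one constraint for each such quadruple.

- For $\tau=1$, it says that the cell has its initial contents.
- For $\tau>1$, it says that the contents follow from those of this cell and its neighbors at time $\tau-1$.
- For $\tau=T$ and the first cell, it also says that the state is accepting.

Each constraint applies one of finitely many fixed predicates to tableau variables and register bits. The predicate depends only on $x_j$, on $p_i$, and on which of $\tau,i,j$ take their first or last values.

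If all constraints of $p$ hold, then $p$ passes. So all constraints can be satisfied when $x\in\mathcal L$. When $x\notin\mathcal L$, (3) shows that every assignment violates at least $2^n/(2q(2n+1))$ constraints.

*Step 3: a cut problem.* We use the standard reduction through not-all-equal constraints, written $\mathrm{NAE}$. Add one global variable $o$, and read every variable as true when it differs from $o$. Write each constraint as a 3CNF with its own auxiliary variables. Obtain a negated variable $\bar y$ from $\mathrm{NAE}(y,y,\bar y)$. Replace each clause $a\vee b\vee c$ by $\mathrm{NAE}(a,b,y)$ and $\mathrm{NAE}(\bar y,c,o)$, with $y$ fresh.

Each constraint becomes a fixed gadget of at most $\kappa$ triples, for a constant $\kappa$. The auxiliary variables can satisfy the gadget exactly when the constraint holds.

Replace each triple by the three edges of a triangle, allowing self-loops and repeated edges. An assignment cuts two of these edges if the triple is satisfied, and none otherwise. Let $G$ be the uniform distribution over all edges. There are at most $\kappa nKT2^n$ triples. So the maximum cut is $2/3$ if $x\in\mathcal L$, and otherwise it is at most $2/3-\delta$, where

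$$\delta=\frac1{3q(2n+1)\kappa nKT}.$$

*Step 4: a source for $G$.* Put $N=\max(n,K,T)$. Write a tuple $(p,\tau,i,j,\ell)$, with $\ell$ from a fixed finite set of labels, as a word of length $N$ with five tracks. The first track holds $p$, padded with zeros. The next three hold single marks at positions $\tau$, $i$ and $j$. The last repeats $\ell$. Encode letters by a fixed number $d$ of bits.

Name each tableau variable, auxiliary variable and edge by its quadruple and a label that identifies it within the gadget. Name the register bit $R(p)_j$ by $(p,1,1,j,\mathit{reg})$. Name $o$ by $(0^n,1,1,1,\mathit{ref})$. Let the side word hold $x$ and marks at positions $n$, $K$ and $T$.

The names of the endpoints of an edge are obtained from the name of the edge by a bounded number of the following operations:

- change the label;
- move a mark by one position, or place it at position $1$ or $K$;
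- flip the bit of $p$ at the mark $i$;
- overwrite $p$ with $10\cdots0$ from the mark $i$ on, or overwrite all of $p$ with zeros.

A finite automaton reading the words in parallel can check each operation. It can also check that an edge name is well formed and determine which gadget applies. Hence a fixed deterministic automaton accepts, for our side word, exactly one tuple per edge: the side word, the name of the edge, and the names of its two endpoints.

Lemma 3(b) now produces the source. Two unused labels, with all other tracks blank, give the words $s$ and $s'$. ∎

## 8 Conclusion

Table 1 summarizes the results. The two inference entries above $\mathsf P$ are due to Cozman and Mauá (2017).

| | Inference | Equivalence | Model checking | Entailment |
|---|---|---|---|---|
| Bounded width | in $\mathsf P$ | in $\mathsf P$ | $\mathsf{PSPACE}$ | $\mathsf{coNEXP}$ |
| Propositional | $\mathsf{PP^{NP}}$ | $\mathsf{C_=P^{NP}}$ | $\mathsf{PSPACE}$ | $\mathsf{coNEXP}$ |
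| Bounded arity | $\mathsf{PP}^{\Sigma_2^P}$ | $\mathsf{C_=P}^{\Sigma_2^P}$ | $\mathsf{PSPACE}$ | $\mathsf{coNEXP}$ |

*Table 1: Complexity under the credal semantics. Entries other than $\mathsf P$ denote completeness. Hardness in the first row holds for every sufficiently large constant width.*

Equivalence follows the complexity of inference, and becomes easier when the programs are simpler. Model checking and entailment already have their full complexity with one loop and constant width. This spread comes from having sets of models. For stratified programs, and under the well-founded semantics, each program has a single distribution and the three problems coincide.

Several questions remain. We have not optimized the constant width, and we have not treated unbounded arity. Theorems 6 and 9 show that entailment and distance stay hard under approximation, but the reduction in Theorem 5 turns on an exponentially small probability mass. We do not know whether model checking remains $\mathsf{PSPACE}$-hard when the distribution is promised to be either a model or far from every model.

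## References

Agrawal, M., Saha, C., & Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*.

Artstein, Z. (1983). Distributions of random sets and random selections. *Israel Journal of Mathematics*, 46.

Azzolini, D., Mazzotta, G., Ricca, F., & Riguzzi, F. (2026). Optimal probabilistic answer set programming: complexity and implementations. arXiv:2611.09022.

Babai, L., Fortnow, L., & Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1.

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Chuzhoy, J., & Khanna, S. (2009). Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM*, 56.

Courcelle, B., Makowsky, J. A., & Rotics, U. (2001). On the fixed parameter complexity of graph enumeration problems definable in monadic second-order logic. *Discrete Applied Mathematics*, 108.

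Cozman, F. G., & Mauá, D. D. (2017). On the semantics and complexity of probabilistic logic programs. arXiv:1701.09000.

Dubois, D., & Prade, H. (1986). A set-theoretic view of belief functions. *International Journal of General Systems*, 12.

Eiter, T., Faber, W., Fink, M., & Woltran, S. (2007). Complexity results for answer set programming with bounded predicate arities and implications. *Annals of Mathematics and Artificial Intelligence*, 51.

Eiter, T., Fink, M., & Woltran, S. (2007). Semantical characterizations and complexity of equivalences in answer set programming. *ACM Transactions on Computational Logic*, 8.

Emerson, G. (2026). On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120.

Ergün, F., Kannan, S., Kumar, R., Rubinfeld, R., & Viswanathan, M. (2000). Spot-checkers. *Journal of Computer and System Sciences*, 60.

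Feigenbaum, J., Kannan, S., Vardi, M. Y., & Viswanathan, M. (1999). The complexity of problems on graphs represented as OBDDs. *Chicago Journal of Theoretical Computer Science*.

Fenner, S., Fortnow, L., & Kurtz, S. (1994). Gap-definable counting classes. *Journal of Computer and System Sciences*, 48.

Fenner, S., Gurjar, R., & Thierauf, T. (2016). Bipartite perfect matching is in quasi-NC. arXiv:1601.06319.

Fijalkow, N., Kiefer, S., & Shirmohammadi, M. (2015). Trace refinement in labelled Markov decision processes. arXiv:1510.09102.

Gottlob, G., Pichler, R., & Wei, F. (2010). Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artificial Intelligence*, 174.

Gupta, A., Talwar, K., & Witmer, D. (2013). Sparsest cut on bounded treewidth graphs: algorithms and hardness results. arXiv:1305.1347.

Hemaspaandra, L., & Vollmer, H. (1995). The satanic notations: counting classes beyond #P and other definitional adventures. *SIGACT News*, 26.

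Lukasiewicz, T. (2007). Probabilistic description logic programs. *International Journal of Approximate Reasoning*, 45.

Mauá, D. D., & Cozman, F. G. (2020). Complexity results for probabilistic answer set programming. *International Journal of Approximate Reasoning*, 118.

Polishchuk, A., & Spielman, D. (1994). Nearly-linear size holographic proofs. *STOC*.

Sawitzki, D. (2006). The complexity of problems on implicitly represented inputs. *SOFSEM*.

Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21.
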